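\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Near-minimax one-step predictors from fitted iterated sums\\ for signals with spectrum gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies one-step prediction of noise-free square summable signals with known spectrum gaps. The predictor combines $d$ iterated sums of the signal, and their unknown initial values are fitted by least squares at $N$ past times. For one gap $(-\Omega,\Omega)$, the procedure is consistent for every uniformly approximating sequence of transfer functions if and only if $d^2=O(N)$. For the best uniform approximations, we find the exact asymptotics of the worst case error. If $d=N\sin(\Omega/2)+o(\sqrt N)$, this error is asymptotically less than $\sqrt2$ times the minimax error for the same observations. For finitely many gaps, with best approximations having one pole in each gap, exactly one choice of the poles and of the limiting ratios of their orders to $N$ attains the minimax rate. With suitably rounded orders, this choice is minimax up to a constant factor.
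\end{abstract}

{\bf Key words}: discrete time signals, spectrum gaps, predictors, iterated sums, least squares, minimax error, pole placement.

\section{Introduction}

A discrete time signal with a spectrum gap can be predicted from finitely many observations with an exponentially small error. For one gap, the optimal rate goes back to Rosenblatt \cite{R} and Slepian \cite{S}, and the exact asymptotics follow from Widom \cite{W71}. Huang and Zhang \cite{HZ} recently obtained matching bounds that are uniform in the bandwidth and cover fractional horizons. For several gaps, the rate is the logarithmic capacity of the spectrum; see \cite{W69,BGT}. In these works, the predictor is designed jointly for the spectrum and for the number of observations.

Dokuchaev \cite{D23}, following his continuous time construction \cite{D22}, proposed a method with two separate stages. First, the ideal transfer function is approximated on the spectrum by a polynomial of degree $d$ in $(1-z^{-1})^{-1}$. This gives a combination of $d$ iterated sums of the entire past. Second, the values of these sums at the start of the record are treated as unknown parameters and fitted to the observations. Better approximation requires more parameters, and the consistency of the method was left open in \cite[Section 5]{D23}.

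We ask how much this separation costs. The first stage takes no account of the finite record, and an ordinary least squares fit takes no account of the spectrum of its residuals. Can the combination compete with the best rule that uses the same $N+1$ observations? If so, how many sums should be used, and at which frequencies should they accumulate?

We answer these questions for one-step prediction without noise. For one gap, we first settle the consistency problem. We then show that, with best uniform approximation in the first stage, the asymptotic loss is a factor below $\sqrt2$ if $d=N\sin(\Omega/2)+o(\sqrt N)$. For any other limit of $d/N$, the loss is exponential. For finitely many gaps and one pole in each, we prove that there is a unique optimal set of poles and limiting orders, and that it loses only a constant factor.

Some ingredients have a history of their own. For one gap, the second stage is least squares polynomial extrapolation, whose coefficients are known \cite{HN,SN}. Small polynomials with a prescribed multiple zero on the circle were studied by Lachance, Saff and Varga \cite{LSV}; the relation $\sin(\Omega/2)=d/N$ describes the arc on which such polynomials live. For several prescribed point charges, the support of the equilibrium measure was described by Pritsker \cite{P}. We need the inverse problem, where the support is given and the charges are unknown. Approximation problems like the one in Section \ref{secA} were solved in \cite{FR,F}. The minimax rate itself is classical. To our knowledge, Theorems \ref{T1}--\ref{T3} are new.

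Section \ref{secS} defines the fitted predictors, and Section \ref{secM} states the results for one gap. Sections \ref{secF} and \ref{secA} describe the two factors of the error. Section \ref{secG} treats several gaps. All proofs are collected in Section \ref{secP}, and some remarks follow in Section \ref{secC}.

\section{Problem setting}\label{secS}
\subsection*{Some notations}

Let $\TT$ be the unit circle. Let $m\ge1$ and $\alpha_1<\beta_1<\dots<\alpha_m<\beta_m<\alpha_1+2\pi$. The gaps are the arcs $G_j=\{e^{i\omega}:\alpha_j<\omega<\beta_j\}$, and $E=\TT\setminus\bigcup_jG_j$. For $A\subset\TT$, we write
\[
\|f\|_A^2=\frac1{2\pi}\int_{e^{i\omega}\in A}|f(e^{i\omega})|^2d\omega .
\]
Let $\X(E)$ be the space of complex signals $x\in\ell_2$ whose Z-transform $X(z)=\sum_tx(t)z^{-t}$ vanishes a.e.\ on the gaps. The set $E$ is fixed in all limits.

Select poles $\xi_j=e^{i\theta_j}$ with $\theta_j\in(\alpha_j,\beta_j)$, and integer orders $d_j\ge0$. Put $d=\sum_jd_j$ and $W(z)=\prod_j(z-\xi_j)^{d_j}$. Let $\Psi_W$ be the space of functions
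\[
\psi(z)=a_0+\sum_{j=1}^m\sum_{k=1}^{d_j}\frac{a_{jk}}{(1-\xi_j/z)^k},\qquad a_0,a_{jk}\in\C .
\]
Equivalently, $z-\psi=P/W$, where $P$ is any monic polynomial of degree $d+1$. Let $\psi_W\in\Psi_W$ minimize $\max_E|z-\psi|$. It is unique by Haar's theorem.

\subsection*{Some definitions}

For $x\in\X(E)$, the output of $\psi$ is $\widehat y=a_0x+\sum a_{jk}x_{jk}$. Here the iterated sums $x_{jk}\in\X(E)$ have Z-transforms $(1-\xi_j/z)^{-k}X$ and satisfy
\begin{equation}\label{rec}
x_{jk}(t)=\xi_jx_{jk}(t-1)+x_{j,k-1}(t),\qquad x_{j0}=x .
\end{equation}
We observe $x(-N),\dots,x(0)$, where $N\ge d$, and we have to predict $x(1)$. The initial values $x_{jk}(-N-1)$ are unknown. Let $y_0$ be the output computed from (\ref{rec}) with these values replaced by zeros. Changing the initial values adds to the output an element of
\[
\RR_W=\operatorname{span}\{t\mapsto t^k\xi_j^t:\ 0\le k<d_j,\ 1\le j\le m\}.
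\]

\begin{definition}\label{D1}
The fitted forecast of $x(1)$ is $y_0(0)+r(0)$, where $r\in\RR_W$ minimizes
\[
\sum_{t=-N}^{-1}|x(t+1)-y_0(t)-r(t)|^2 .
\]
For a given $W$, we denote by $R_N(\psi)$ the supremum of the absolute error of this forecast over $x\in\X(E)$ with $\|x\|_{\ell_2}\le1$. The minimax error $R_N^*$ is the infimum of the same supremum over all rules, linear or not, based on $x(-N),\dots,x(0)$.
\end{definition}

If the leading coefficients $a_{jd_j}$ are nonzero, the map from the initial values to $\RR_W$ is a triangular bijection. Definition \ref{D1} is then the fitting procedure of \cite{D23} with the least squares criterion. The case $N=d$ is the exact matching considered there, at the most recent times.

\section{The main results}\label{secM}

In this section, $\Omega\in(0,\pi)$, the only gap is $(-\Omega,\Omega)$, and $W=(z-1)^d$ with $d\ge1$. We write $\Psi_d$ and $\psi_d$ for $\Psi_W$ and $\psi_W$, and we put
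\[
\sigma=\sin\frac\Omega2,\quad c=\cos\frac\Omega2,\quad\rho=\frac c{1+\sigma},\quad
\e_d=(1+\sigma)c\rho^d,\quad\Gamma_{d,N}=\frac{(N+d)!\,(N-d)!}{(N!)^2}.
\]

\begin{theorem}\label{T1}
Let $d\to\infty$ and $N=N(d)\ge d$.
\begin{itemize}
\item[(i)] If $d^2=O(N)$, then $R_N(\psi^{(d)})\to0$ for every sequence $\psi^{(d)}\in\Psi_d$ such that $\max_E|z-\psi^{(d)}|\to0$.
\item[(ii)] Otherwise, there are such a sequence, with real coefficients and nonzero leading coefficients, and a real signal $x\in\X(E)$ for which the fitted forecasts are unbounded.
\end{itemize}
\end{theorem}

For the best approximations $\psi_d$, much shorter records suffice. For $s\in[0,1]$, let
\[
D(s)=\frac{1+s}2\ln\frac{1+s}{1+\sigma}+\frac{1-s}2\ln\frac{1-s}{1-\sigma}.
\]
This relative entropy is strictly convex and vanishes only at $s=\sigma$. Further, let
\[
K(s)=\begin{cases}
1-\dfrac{\sigma^2}{2s},& \sigma\le s\le1,\\[3mm]
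\dfrac2\pi\Big(\arctan b-\dfrac{\sigma^2}{2s}\arctan(sb)\Big),\quad b=\dfrac c{\sqrt{\sigma^2-s^2}},& 0\le s<\sigma,
\end{cases}
\]
with $K(0)$ defined by continuity. We will see that $K(s)\ge(1-\Omega/\pi)/2$.

\begin{theorem}\label{T2}
Let $d\to\infty$, $N\ge d$, and $d/N\to s\in[0,1]$.
\begin{itemize}
\item[(i)] We have $R_N(\psi_d)^2\sim K(s)\,\e_d^2\,\Gamma_{d,N}$ and $(R_N(\psi_d)/R_N^*)^{1/N}\to e^{D(s)}$.
\item[(ii)] The ratio $R_N(\psi_d)/R_N^*$ is bounded if and only if $d=\sigma N+O(\sqrt N)$. If $d=\sigma N+o(\sqrt N)$, then
\[
\frac{R_N(\psi_d)}{R_N^*}\to(1+\sigma)\sqrt{1-\sigma/2}<\sqrt2 .
\]
\item[(iii)] If $\sigma\ge3/5$, then $R_N(\psi_d)\to0$ for all $s$. If $\sigma<3/5$, then the equation $ce^{D(s_*)}=1$ has a unique root $s_*\in(\sigma,1)$. In this case, $R_N(\psi_d)\to0$ for $s<s_*$ and $R_N(\psi_d)\to\infty$ for $s>s_*$.
\end{itemize}
\end{theorem}

In particular, exact matching with $\psi_d$ is consistent if and only if $\sin(\Omega/2)\ge3/5$. The limit in (ii) tends to $1$ as $\Omega\to0$, so the separation of the stages costs least when the gap is narrow.

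\section{Representation of the error in the frequency domain}\label{secF}

The next lemma holds for any number of gaps.

\begin{lemma}\label{L1}
Let $Q$ have the least norm $\|Q\|_\TT$ among monic polynomials of degree $N$ divisible by $W$. Then, for every $\psi\in\Psi_W$,
\[
R_N(\psi)=\|(z-\psi)Q\|_E .
\]
Moreover, $R_N^*$ is the minimum of $\|p\|_E$ over monic polynomials $p$ of degree $N+1$.
\end{lemma}

Thus our question is whether the product of the solutions of two extremal problems can nearly solve a third one. For one gap, the factor $Q$ is explicit: $Q/W$ is a circular Jacobi polynomial; see \cite{Si}. We need the following properties, for which we include a short proof.

\begin{lemma}\label{L2}
Let $W=(z-1)^d$ and $1\le d\le N$. Then $Q$ has real coefficients and $\|Q\|^2_\TT=\Gamma_{d,N}$. There is a smooth function $v:[0,\pi]\to\C$ such that $|v(\f)|^2=|Q(e^{2i\f})|^2/\Gamma_{d,N}$ and
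\begin{equation}\label{ode}
v'=-i\lambda v+\frac d{\sin\f}\,\bar v,\qquad\lambda=N+\tfrac12 .
\end{equation}
\end{lemma}

\section{An explicit formula for $\psi_d$}\label{secA}

In the setting of Section \ref{secM}, we parametrize $E$ by $z=e^{2i\f}$, where $\f$ lies in the closure of $I=(\Omega/2,\pi-\Omega/2)$. Define $\gamma=\gamma(\f)\in[0,\pi]$ and $\Theta$ by
\[
\cot\f=\frac c\sigma\cos\gamma,\qquad\Theta=(d+1)\gamma-2\arg(1+\rho^2e^{2i\gamma}).
\]

\begin{lemma}\label{L3}
The function $\psi_d$ has real coefficients and a nonzero leading coefficient, and $\max_E|z-\psi_d|=\e_d$. On $E$, we have
\begin{equation}\label{err}
z-\psi_d=i^{1-d}\e_d(\cos\Theta+ic\sin\gamma\sin\Theta),\qquad
|z-\psi_d|^2=\e_d^2\Big(1-\frac{\sigma^2\sin^2\Theta}{\sin^2\f}\Big).
\end{equation}
\end{lemma}

In the variable $\cot\f$, this is polynomial approximation of a Cauchy kernel with an imaginary pole. The method is that of Chebyshev and Bernstein, as in \cite{FR,F}, and we claim no novelty for the lemma.

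\section{Signals with several gaps}\label{secG}

For several gaps, the poles have to be selected together with the orders. For $\theta=(\theta_1,\dots,\theta_m)\in\prod_j(\alpha_j,\beta_j)$, put
\[
w_\theta(\omega)=\prod_{l=1}^m\frac{\big|\sin\frac{\omega-\alpha_l}2\,\sin\frac{\omega-\beta_l}2\big|^{1/2}}{\big|\sin\frac{\omega-\theta_l}2\big|},
\]
\[
\Pi_j(\theta)=\mathrm{p.v.}\!\int_{\alpha_j}^{\beta_j}\sign(\omega-\theta_j)\,w_\theta(\omega)\,d\omega,\qquad
s_j(\theta)=\lim_{\omega\to\theta_j}\Big|\sin\frac{\omega-\theta_j}2\Big|\,w_\theta(\omega).
\]

\begin{theorem}\label{T3}
Let $E$ be any set described in Section \ref{secS}.
\begin{itemize}
\item[(i)] The system $\Pi_1(\theta)=\dots=\Pi_m(\theta)=0$ has exactly one solution $\theta^*$. The numbers $s_j^*=s_j(\theta^*)$ are positive, and their sum is less than $1$.
\item[(ii)] If $\theta=\theta^*$ and $d_j=s_j^*N+O(1)$ for all $j$, then $R_N(\psi_W)/R_N^*$ is bounded as $N\to\infty$.
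\item[(iii)] Let $\theta$ be fixed, $d\le N$, and $d_j/N\to s_j$ for all $j$. If $(\theta,s)\ne(\theta^*,s^*)$, then
\[
\liminf_{N\to\infty}\big(R_N(\psi_W)/R_N^*\big)^{1/N}>1 .
\]
\end{itemize}
\end{theorem}

For the single gap $(-\Omega,\Omega)$, symmetry gives $\theta^*=0$ and $s^*=\sigma$. So the unit step transfer function of \cite{D23} has the only pole in the gap that can attain the minimax rate.

As another example, take band-pass signals with the spectrum $\Omega_1\le|\omega|\le\Omega_2$, where $0<\Omega_1<\Omega_2<\pi$. Symmetry gives $\theta^*=(0,\pi)$. One should therefore use ordinary and alternating iterated sums, in the numbers
\[
N\sin\frac{\Omega_1}2\sin\frac{\Omega_2}2+O(1)\qquad\text{and}\qquad N\cos\frac{\Omega_1}2\cos\frac{\Omega_2}2+O(1).
\]

\section{Proofs}\label{secP}

{\em Proof of Lemma \ref{L1}}. Let $e(t)=x(t+1)-\widehat y(t)$. Since $\widehat y-y_0\in\RR_W$, the error of the forecast is $e(0)-r(0)$, where $r\in\RR_W$ is now the least squares fit to $e$ on $\{-N,\dots,-1\}$. The fit is unique, because an element of $\RR_W$ is determined by $d$ consecutive values.

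Write $r(0)=\sum_{t=-N}^{-1}b_te(t)$. This functional returns the value at $0$ for elements of $\RR_W$, and it vanishes on their orthogonal complement in $\C^N$. Hence $(b_t)$ has the least Euclidean norm among all vectors with the first property. That property says that $z^N(1-\sum b_tz^t)$ is divisible by $W$. The squared norm of this polynomial is $1+\sum|b_t|^2$, so it equals $Q$. The error is therefore
\[
\frac1{2\pi}\int z^{-N}Q(z)(z-\psi(z))X(z)\,d\omega,\qquad z=e^{i\omega},
\]
which gives the first formula.

Let $p$ be the monic minimizer of degree $N+1$. Its coefficients define a linear rule with the worst case error $\|p\|_E$. The two signals with $X=\pm z^N\bar p/\|p\|_E$ on $E$ vanish at $t=-N,\dots,0$ by orthogonality, and they have $x(1)=\pm\|p\|_E$. Hence no rule does better. $\Box$

\medskip
{\em Proof of Lemma \ref{L2}}. Let $n=N-d$ and
\[
A(z)=\sum_{k=0}^na(k)z^k,\qquad a(k)=\binom{k+d}d\binom{n-k+d-1}{d-1}.
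\]
As a function of $k$, $a$ is a polynomial of degree $2d-1$. It vanishes at $-d,\dots,-1$ and at $n+1,\dots,n+d-1$, and $a(n+d)=(-1)^{d-1}\binom{N+d}d$.

The inner product of $WA$ and $Wz^j$ on $\TT$ is $(-1)^d$ times the central difference of order $2d$, at $j$, of the coefficients of $A$ extended by zeros. The same difference of the polynomial $a$ vanishes. Hence the inner product is $0$ for $0\le j<n$, and it is $-(-1)^da(n+d)=\binom{N+d}d$ for $j=n$. It follows that
\[
Q=WA\Big/\binom Nd,\qquad\|Q\|_\TT^2=\binom{N+d}d\Big/\binom Nd=\Gamma_{d,N}.
\]

Let $B(z)=z^nA(1/z)$. The coefficient of $z^k$ in $(z-1)B'+dB$ is
\[
(k+d)a(n-k)-(k+1)a(n-k-1)=d\binom{k+d}d\Big[\binom{n-k+d}d-\binom{n-k+d-1}d\Big]=d\,a(k).
\]
Thus $\widetilde Q=WB/\binom Nd$ satisfies $(z-1)\widetilde Q'=dQ$. On $\TT$, we also have $Q=(-1)^dz^N\overline{\widetilde Q}$. Put $v(\f)=i^{-d}e^{-i\lambda\f}\widetilde Q(e^{2i\f})/\|Q\|_\TT$. Since $2iz/(z-1)=e^{i\f}/\sin\f$ for $z=e^{2i\f}$, differentiation gives (\ref{ode}). $\Box$

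\medskip
{\em Proof of Lemma \ref{L3}}. Let $u=\cot\f$. Then $z=1+2i/(u-i)$ and $(1-z^{-1})^{-1}=(1-iu)/2$. Thus $\Psi_d$ is the space of polynomials in $u$ of degree at most $d$. Note that $c=2\rho/(1+\rho^2)$ and $c/\sigma=2\rho/(1-\rho^2)$. Put
\[
u=\frac c{2\sigma}(\zeta+\zeta^{-1}),\qquad h(\zeta)=\zeta^{-d}\,\frac{(1+i\rho\zeta)^2(1-i\rho\zeta)}{\zeta+i\rho}.
\]
Then $h(\zeta)+h(1/\zeta)$ is a rational function of $u$ with two poles. The pole at infinity has order exactly $d$; for $d=1$, the coefficient of $\zeta^{-1}$ is $-i(\rho^{-1}-\rho^3)\ne0$. The other pole is at $u=i$, which corresponds to $\zeta=-i\rho$. It is simple, with the residue $i^d\rho^{-d-1}(1+\rho^2)^3$. Hence
\[
z-\psi=2i^{1-d}\rho^{d+1}(1+\rho^2)^{-3}\big(h(\zeta)+h(1/\zeta)\big)
\]
defines an element $\psi\in\Psi_d$ with a nonzero leading coefficient.

We have $h(e^{\pm i\gamma})=(1+\rho^2)(1\mp c\sin\gamma)e^{\mp i\Theta}$ and $\e_d=4\rho^{d+1}(1+\rho^2)^{-2}$. This gives the first formula in (\ref{err}) for $\psi$. The second one follows from $1-c^2\sin^2\gamma=\sigma^2/\sin^2\f$.

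The function $\Theta$ passes continuously from $0$ to $(d+1)\pi$. Hence $i^{d-1}(z-\psi)$ takes the values $\pm\e_d$ alternately at $d+2$ points. If $\widetilde\psi\in\Psi_d$ had a smaller error, then $\Re\big(i^{d-1}(\widetilde\psi-\psi)\big)$ would change sign $d+1$ times. This is impossible for a real polynomial in $u$ of degree at most $d$. So $\psi=\psi_d$. The coefficients are real by uniqueness and the symmetry of $E$. $\Box$

\medskip
Both factors in Lemma \ref{L1} oscillate, and we have to show that their oscillations do not resonate. Let $\Lambda_s$ be the distribution of $\f\in[0,\pi]$ defined by $\cos\f=\sqrt{1-s^2}\sin U$, where $U$ is uniform on $(-\pi/2,\pi/2)$. It has no atoms for $s<1$, and $\Lambda_1$ is the unit mass at $\pi/2$. In all cases, the endpoints of $I$ have zero mass, and $\Lambda_s(I)\ge1-\Omega/\pi$.

\begin{lemma}\label{L4}
Let $d\to\infty$ and $d/N\to s$. Then $\pi^{-1}|v|^2d\f\to\Lambda_s$ weakly on $[0,\pi]$. Moreover, $\int_Ife^{2id\gamma}|v|^2d\f\to0$ for every bounded continuous function $f$ on $I$.
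\end{lemma}

{\em Proof of Lemma \ref{L4}}. Let $Y_0=|v|^2$ and $Y_1+iY_2=v^2$. These functions vanish at $0$ and $\pi$, and $|Y_1|,|Y_2|\le Y_0$. By (\ref{ode}),
\begin{equation}\label{sys}
Y_0'=\frac{2d}{\sin\f}Y_1,\qquad Y_1'=2\lambda Y_2+\frac{2d}{\sin\f}Y_0,\qquad Y_2'=-2\lambda Y_1 .
\end{equation}
In particular, $Y_0'\sin\f=-(d/\lambda)Y_2'$. For smooth $f$, integration by parts over $[0,\pi]$ gives
\[
\int(f\sin\f)'Y_0=-\frac d\lambda\int f'Y_2=\frac{d^2}{\lambda^2}\int\frac{f'}{\sin\f}Y_0+\frac d{2\lambda^2}\int f''Y_1 .
\]
Take $f=\cos^k\f$. The moments $M_k=\pi^{-1}\int Y_0\cos^k\f\,d\f$ satisfy $M_0=1$, $M_1=0$, and, for each fixed $k\ge1$,
\[
(k+1)M_{k+1}=k(1-d^2/\lambda^2)M_{k-1}+O(1/N).
\]
The limiting recurrence defines the moments of $\sqrt{1-s^2}\sin U$. This proves the first statement.

Now pass to a subsequence along which $e^{2id\gamma}Y_k\,d\f$ converges vaguely on $I$ to a complex measure $Z_k$, for $k=0,1,2$. Then $|Z_k|\le\pi\Lambda_s$. Multiply (\ref{sys}) by $fe^{2id\gamma}$, where $f$ is smooth with compact support in $I$, and integrate by parts. Divide the first equation by $2d$ and the other two by $2\lambda$. In the limit,
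\[
-i\gamma'Z_0=\frac{Z_1}{\sin\f},\qquad-is\gamma'Z_1=Z_2+\frac{sZ_0}{\sin\f},\qquad is\gamma'Z_2=Z_1 .
\]
Here $\gamma'=\sigma/\big(\sin\f\sqrt{\sin^2\f-\sigma^2}\big)>0$. Eliminating $Z_1$ and $Z_2$, we obtain
\[
0=\big(1-s^2(\gamma'^2+\sin^{-2}\f)\big)Z_0=\Big(1-\frac{s^2}{\sin^2\f-\sigma^2}\Big)Z_0 .
\]
So $Z_0$ is carried by the set where $\sin^2\f=s^2+\sigma^2$. This set is finite, and it is empty for $s=1$. It is therefore $\Lambda_s$-null, and $Z_0=0$. Since the endpoints of $I$ are also $\Lambda_s$-null, the second statement follows. $\Box$

\medskip
{\em Proof of Theorem \ref{T1}}. We have
\begin{equation}\label{gam}
2^{d^2/N}\le\Gamma_{d,N}=\prod_{k=0}^{d-1}\Big(1+\frac d{N-k}\Big)\le\exp\frac{d^2}{N-d+1}.
\end{equation}
By Lemmas \ref{L1} and \ref{L2}, $R_N(\psi)\le\Gamma_{d,N}^{1/2}\max_E|z-\psi|$. This proves (i).

For (ii), take a subsequence along which $d^2/N\to\infty$ and $d/N$ converges. Along it, put $\psi^{(d)}=\psi_d+\e_d+\Gamma_{d,N}^{-1/4}$, and put $\psi^{(d)}=\psi_d$ for the other $d$. Then $\max_E|z-\psi^{(d)}|\to0$. Along the subsequence, $|z-\psi^{(d)}|\ge\Gamma_{d,N}^{-1/4}$ on $E$. By Lemma \ref{L4},
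\[
R_N(\psi^{(d)})^2\ge\Gamma_{d,N}^{-1/2}\|Q\|_E^2\ge(1-\Omega/\pi-o(1))\,\Gamma_{d,N}^{1/2}\to\infty .
\]
By the Banach--Steinhaus theorem, the forecasts are unbounded for some $x\in\X(E)$. Since $E$ is symmetric, $\Re x$ and $\Im x$ belong to $\X(E)$, and one of them has the same property. $\Box$

\medskip
{\em Proof of Theorem \ref{T2}}. By Lemmas \ref{L1}--\ref{L3},
\[
\frac{R_N(\psi_d)^2}{\e_d^2\,\Gamma_{d,N}}=\frac1\pi\int_I\Big(1-\frac{\sigma^2}{2\sin^2\f}+\frac{\sigma^2\cos2\Theta}{2\sin^2\f}\Big)|v|^2d\f .
\]
The function $\Theta-d\gamma$ does not depend on $d$. By Lemma \ref{L4}, the right side tends to
\[
\int_I\Big(1-\frac{\sigma^2}{2\sin^2\f}\Big)d\Lambda_s\ge\frac12\Lambda_s(I).
\]
For $s<\sigma$, the event $\f\in I$ is $|\tan U|<b$, and for $s\ge\sigma$ it has probability one. Also, $\sin^2\f=\cos^2U+s^2\sin^2U$, and the reciprocal of this function has the primitive $s^{-1}\arctan(s\tan U)$. Hence the limit equals $K(s)$.

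By Widom's theorem \cite{W71}, the $n\times n$ Toeplitz determinant of the indicator of $E$ is asymptotic to $C(\Omega)\,n^{-1/4}c^{n^2}$, where $C(\Omega)>0$. By Lemma \ref{L1}, $(R_N^*)^2$ is the ratio of the determinants of orders $N+2$ and $N+1$. Thus $(R_N^*)^2\sim c^{2N+3}$.

Stirling's formula gives $\rho^{2d}\Gamma_{d,N}=c^{2N}\exp\big(2ND(d/N)+O(\ln N)\big)$, which completes (i). For $s<1$, it gives more precisely
\[
\Big(\frac{R_N(\psi_d)}{R_N^*}\Big)^2\sim(1+\sigma)^2K(s)\frac{\sqrt{1-s^2}}c\,e^{2ND(d/N)} .
\]
Statement (ii) follows, since $D(s)\sim(s-\sigma)^2/(2c^2)$ as $s\to\sigma$ and $K(\sigma)=1-\sigma/2$. The function $(1+\sigma)^2(1-\sigma/2)$ increases strictly from $1$ to $2$ on $[0,1]$.

To prove (iii), note that $\sigma\ge3/5$ means $2\rho\le1$. In this case, $\rho^{2d}\Gamma_{d,N}\le4^{-d}\binom{2d}d\to0$. Let $\sigma<3/5$. The function $\ln c+D(s)$ is strictly convex. It is zero at $0$, negative at $\sigma$, and equal to $\ln(2\rho)>0$ at $1$. This gives the root $s_*$ and settles all $s>0$ other than $s_*$, because $R_N(\psi_d)^{1/N}\to ce^{D(s)}$. For $s=0$, (\ref{gam}) gives $\Gamma_{d,N}=e^{o(d)}$, so that $R_N(\psi_d)\to0$. $\Box$

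\medskip
For a finite positive measure $\mu$, we write $V_\mu(z)=\int\ln|z-\zeta|\,d\mu(\zeta)$. On $\TT$, we also regard $V_\mu$ as a function of $\omega$.

\medskip
{\em Proof of Theorem \ref{T3}(i)}. {\em Step 1: a measure associated with $\theta$.} For $|z|<1$, using principal roots, define
\[
F_\theta(z)=e^{i\kappa}\prod_{l=1}^m\frac{(1-ze^{-i\alpha_l})^{1/2}(1-ze^{-i\beta_l})^{1/2}}{1-ze^{-i\theta_l}},\qquad
\kappa=\frac12\sum_{l=1}^m\Big(\frac{\alpha_l+\beta_l}2-\theta_l\Big).
\]
We have $|\kappa|<\pi/2$ and $|F_\theta|=w_\theta$ on $\TT$. Recall that $\arg(1-e^{it})=(t-\pi)/2$ for $0<t<2\pi$. Hence the bounded harmonic function $\arg F_\theta$ has the boundary values $0$ on $E$ and $\frac\pi2\sign(\omega-\theta_j)$ on $G_j$. Thus $\Re F_\theta>0$. Apart from the simple poles $\xi_j$, $F_\theta$ is continuous up to $\TT$. Its Herglotz representation is therefore
\[
F_\theta(z)=i\sin\kappa+\int\frac{\zeta+z}{\zeta-z}\,d\mu_\theta(\zeta),\qquad\mu_\theta=\tau_\theta+\sum_js_j(\theta)\delta_{\xi_j},
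\]
where $\tau_\theta$ is the measure $w_\theta\,d\omega/2\pi$ on $E$. The total mass of $\mu_\theta$ is $\cos\kappa$.

Let $V=V_{\mu_\theta}$. On $\TT$, away from the poles, $\Im F_\theta=\sin\kappa+2V'$. Integration over the circle gives $\sum_j\Pi_j=2\pi\sin\kappa$.

Suppose that $\Pi(\theta)=0$. Then $\kappa=0$ and $\mu_\theta$ is a probability measure, so $\sum_js_j(\theta)<1$. Further, $V'=0$ on $E$, and $V(\beta_j)-V(\alpha_j)=\Pi_j/2=0$. On $G_j$, the sign of $V'$ is that of $\omega-\theta_j$. Hence there is a constant $H$ such that
\begin{equation}\label{flat}
V=H\ \text{ on }E,\qquad V<H\ \text{ on }\TT\setminus E .
\end{equation}

{\em Step 2: the degree.} The integrand of $\Pi_j$ is $k_j(\omega,\theta)/\sin\frac{\omega-\theta_j}2$. Here $k_j$, extended by zero outside $[\alpha_j,\beta_j]$, is jointly continuous and is H\"older of order $1/2$ in $\omega$, uniformly in $\theta$. Hence $\Pi$ extends continuously to the closed box $\prod_j[\alpha_j,\beta_j]$. We have $\Pi_j>0$ if $\theta_j=\alpha_j$, and $\Pi_j<0$ if $\theta_j=\beta_j$. The linear homotopy between $-\Pi$ and $\theta$ minus the centre of the box has no zeros on the boundary. So $-\Pi$ has Brouwer degree $1$. It remains to show that its Jacobian determinant is positive at every zero.

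{\em Step 3: the Jacobian.} Fix $j$, and let $f=\sign(\omega-\theta_j)w_\theta$ on $(\alpha_j,\beta_j)$. This function is meromorphic near $\theta_j$. Let $\int^*$ denote the real part of the integral from $\alpha_j$ to $\beta_j$ along a path that bypasses $\theta_j$ by a small half circle. Then $\Pi_j=\int^*f$. Keeping the path fixed, we see that $\Pi$ is smooth in the open box and that
\[
J_{jl}:=\frac{\partial\Pi_j}{\partial\theta_l}=\frac12\int^*f\cot\frac{\omega-\theta_l}2\,d\omega .
\]
Let $\Pi(\theta)=0$, and write $s_l=s_l(\theta)$. Then $f=2V'=f_1+f_2+f_3$, where
\[
f_1=s_j\cot\frac{\omega-\theta_j}2,\qquad f_2=\sum_{l\ne j}s_l\cot\frac{\omega-\theta_l}2,\qquad f_3=\int\cot\frac{\omega-t}2\,d\tau_\theta(e^{it}).
\]
If $k$ is real analytic, bounded and strictly decreasing on $(\alpha_j,\beta_j)$, then integration by parts and (\ref{flat}) give
\[
\int^*fk=-2\int_{\alpha_j}^{\beta_j}(V-H)k'\,d\omega<0 .
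\]
Hence $J_{jl}<0$ for $l\ne j$. Also $\int^*ff_3<0$, since $f_3=f-f_1-f_2$ is bounded and strictly decreasing. Therefore
\[
2\Big(-s_jJ_{jj}-\sum_{l\ne j}s_l|J_{jl}|\Big)=\int^*f(f_2-f_1)>\int^*f(f_2+f_3-f_1)=\int_{\alpha_j}^{\beta_j}(f_2+f_3)^2-\int^*f_1^2 .
\]
Finally,
\[
-\int^*f_1^2=s_j^2\Big(2\cot\frac{\beta_j-\theta_j}2+2\cot\frac{\theta_j-\alpha_j}2+\beta_j-\alpha_j\Big)>0,
\]
because the two half angles are positive and their sum is less than $\pi$. So the matrix $(-J_{jl}s_l)$ has a positive, strictly dominant diagonal, and $\det(-J)>0$. Every zero is thus nondegenerate with index $+1$, and there is exactly one zero. $\Box$

\medskip
We will use the following standard facts about finite unions of arcs; see \cite{ST,W69}. Let $\mu_E$ be the equilibrium measure of $E$, and let $g=V_{\mu_E}-\ln\capa E$.
\begin{itemize}
\item[(a)] The function $g$ is continuous and nonnegative on $\C$, and it vanishes on $E$. The density $w_E$ of $\mu_E$ with respect to $d\omega/2\pi$ is comparable to $\operatorname{dist}(\cdot,\TT\setminus E)^{-1/2}$.
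\item[(b)] For $\xi\notin E$, the balayage of $\delta_\xi$ onto $E$ is a probability measure comparable to $\mu_E$. Its potential on $E$ is $\ln|z-\xi|-g(\xi)$.
\item[(c)] Let $p_n$ be monic of degree $n$, with $\|p_n\|_E^{1/n}\to\capa E$ along a sequence of degrees. Then the normalized counting measures of the zeros of $p_n$ converge weakly to $\mu_E$.
\end{itemize}
Fact (c) is proved in \cite{BSS} for the maximum norm; it applies since $E$ has empty interior and connected complement. By Markov's inequality on arcs, the two norms differ by at most a power of $n$.

By (a) and Jensen's inequality, any monic polynomial $p$ of degree $N+1$ satisfies
\[
\|p\|_E^2=\int\frac{|p|^2}{w_E}\,d\mu_E\ge\exp\int\ln\frac{|p|^2}{w_E}\,d\mu_E\ge(\capa E)^{2N+2}\exp\Big(-\int\ln w_E\,d\mu_E\Big).
\]
Denoting by $C$ positive constants independent of $N$, we obtain
\begin{equation}\label{low}
R_N^*\ge C^{-1}(\capa E)^N .
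\end{equation}
The next lemma uses Totik's method of discretizing a potential at centres of mass \cite{T}.

\begin{lemma}\label{L5}
Let $\mu$ be a measure on $E$ with a density comparable to $\operatorname{dist}(\cdot,\TT\setminus E)^a$, where $a=\pm1/2$, and let $C_0\ge0$. There is a constant $C$ with the following property. For every real $M\ge0$ and every nonnegative integer $n\ge M\mu(E)-C_0$, some monic polynomial $p$ of degree $n$ satisfies $\ln|p|\le MV_\mu+C$ on $\TT$.
\end{lemma}

{\em Proof of Lemma \ref{L5}}. For bounded $M$, take $p=z^n$. Let $M$ be large. For each arc $A$ of $E$, let $n_A=\lfloor M\mu(A)-C_0\rfloor$ and $\mu_A=n_A\,\mu|_A/\mu(A)$. Then $\sum_An_A\le n$ and $\sum_AV_{\mu_A}=MV_\mu+O(1)$ on $\TT$. It suffices to treat one measure $\mu_A$ with a polynomial of degree $n_A$, since the missing degree can be supplied by a power of $z$.

Divide $A$ into consecutive arcs $S_1,\dots,S_{n_A}$ of $\mu_A$-mass one. The length $|S_k|$ is comparable to $k_*^{-1}(k_*/n_A)^{1/(1+a)}$, where $k_*=\min(k,n_A+1-k)$. Let $t_k$ be the $\mu_A$-mean of the angle over $S_k$. For $z\in\TT$, put $r_k=\operatorname{dist}(z,S_k)$ and
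\[
\Delta_k=\ln|z-e^{it_k}|-\int_{S_k}\ln|z-\zeta|\,d\mu_A(\zeta).
\]
The second derivative of $\ln|z-e^{it}|$ in $t$ is $-|z-e^{it}|^{-2}$. Taylor's formula at $t_k$ gives $\Delta_k\le|S_k|^2/r_k^2$. Every subarc $S\subset S_k$ has mass at most $C(|S|/|S_k|)^{1/2}$, so the integral in $\Delta_k$ is at least $\ln|S_k|-C$. This bounds $\Delta_k$ when $r_k\le|S_k|$. Hence $\Delta_k\le C$ in all cases.

Let $S_j$ be an arc nearest to $z$. For $|k-j|\ge2$, summing the lengths of the intermediate arcs gives
\[
r_k\ge\tfrac12\operatorname{dist}(S_j,S_k)\ge C^{-1}|S_k|\min(|k-j|,k_*).
\]
Thus $\sum_k\Delta_k\le C+C\sum_{k\ne j}(|k-j|^{-2}+k_*^{-2})$, which is bounded. The polynomial $\prod_k(z-e^{it_k})$ has the required property. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}(ii)}. Apply Lemma \ref{L5} to the balayage of each $\delta_{\xi_j}$, with $M=n=d_j$. Let $P$ be $z$ times the product of the resulting polynomials. By (b), for any fixed poles and all orders,
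\begin{equation}\label{app}
\max_E|z-\psi_W|\le\max_E|P/W|\le C\exp\Big(-\sum_jd_jg(\xi_j)\Big).
\end{equation}
Now let $\theta=\theta^*$ and $d_j=s_j^*N+O(1)$. Choose $M=N-O(1)$ so that $d_j\ge s_j^*M$ for all $j$. Apply Lemma \ref{L5} to $\tau_\theta$ with $n=N-d$, and call the resulting polynomial $p$. By (\ref{flat}), $|Wp|\le Ce^{MV}\le Ce^{MH}$ on $\TT$. By the minimality of $Q$, it follows that $\|Q\|_\TT\le Ce^{NH}$. Moreover,
\[
H=\int V\,d\mu_E=\int V_{\mu_E}\,d\mu_\theta=\ln\capa E+\sum_js_j^*g(\xi_j).
\]
Lemma \ref{L1} and (\ref{app}) give $R_N(\psi_W)\le C(\capa E)^N$. Comparison with (\ref{low}) proves (ii). $\Box$

\medskip
{\em Proof of Theorem \ref{T3}(iii)}. By the last estimate and (\ref{low}), $(R_N^*)^{1/N}\to\capa E$. Suppose that $R_N(\psi_W)^{1/N}\to\capa E$ along a subsequence. We have to show that $(\theta,s)=(\theta^*,s^*)$. Write $z-\psi_W=P/W$ and $Q=Wq$, so that $R_N(\psi_W)=\|Pq\|_E$. Put
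\[
\nu=\sum_js_j\delta_{\xi_j},\qquad H=\ln\capa E+\int g\,d\nu .
\]

{\em Step 1: the limit of the zeros.} The zeros of $P$ and $q$ lie in the closed unit disc, since replacing an exterior zero $\zeta$ by $1/\bar\zeta$ decreases the modulus on $\TT$. Pass to a subsequence along which their counting measures, divided by $N$, converge to $\chi$ and $\tau$, respectively. By (c), $\chi+\tau=\mu_E$. The potentials $V_\chi$ and $V_\tau$ are upper semicontinuous and have a continuous sum, so both are continuous. The map $\zeta\mapsto\ln|\cdot-\zeta|$ is continuous from the closed disc to $L_1(\TT)$. Hence $N^{-1}\ln|P|\to V_\chi$ and $N^{-1}\ln|q|\to V_\tau$ in $L_1(\TT)$.

By (\ref{app}), $V_\chi\le V_\nu-\int g\,d\nu$ on $E$. Both sides have the integral $(\sum_js_j)\ln\capa E$ with respect to $\mu_E$, so they coincide on $E$. Consequently, the probability measure $\mu=\tau+\nu$ satisfies $V_\mu=H$ on $E$. We have $\tau\ne0$, since otherwise $V_\mu=V_\nu$ would be strictly concave in $\omega$ on each arc of $E$.

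{\em Step 2: $V_\mu\le H$ on $\TT$.} Suppose not. Then $V_\mu>H+\delta$ on an arc, for some $\delta>0$. The $L_1$ convergence and Jensen's inequality give $\liminf\|Q\|_\TT^{1/N}>e^H$.

Since $0\ne\tau\le\mu_E$, the support of $\tau$ contains two points $e^{it_1}$ and $e^{it_2}$, $t_1<t_2$, interior to the same arc of $E$. Take two zeros of $q$ that tend to these points. Replace them by $e^{i(t_1-\epsilon)}$ and $e^{i(t_2+\epsilon)}$, where a fixed $\epsilon>0$ keeps both points inside the arc. This turns $Q$ into another monic multiple $Q_1$ of $W$.

For $z$ in the closure of the gaps, $t\mapsto\ln|z-e^{it}|$ is strictly concave on $[t_1-\epsilon,t_2+\epsilon]$. Hence there is $\eta>0$ such that $|Q_1|\le(1-\eta)|Q|$ on the gaps for large $N$. The zeros of $Q_1$ still have the limit distribution $\mu$. By upper semicontinuity of the logarithmic kernel, $\limsup\max_E|Q_1|^{1/N}\le e^H$. So $\|Q_1\|_E=o(\|Q\|_\TT)$, and $\|Q_1\|_\TT<\|Q\|_\TT$ for large $N$. This contradicts the definition of $Q$.

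{\em Step 3: identification of $\mu$.} Let
\[
F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)=-4z\,\frac{\partial}{\partial z}\Big(V_\mu(z)-H-\frac12\ln|z|\Big).
\]
The function in parentheses is continuous near $E$, is harmonic there off $E$, and vanishes on $E$. By the reflection principle, $F$ has real analytic, real valued boundary values on both sides of each open arc of $E$. These values are opposite, because $F(1/\bar z)=-\overline{F(z)}$. So $F^2$ is analytic across the open arcs. At an endpoint $z_0$, reflection in the local square root variable gives $F=O(|z-z_0|^{-1/2})$. Since $F(\infty)=-1$, the function $F^2$ is rational and not identically zero.

We have $F^2\ge0$ on $E$, and $F^2=-4(V_\mu')^2\le0$ on the gaps. Thus every endpoint is a zero or a pole of $F^2$. At a pole, $|V_\mu'|$ would tend to infinity from within the gap. Since $V_\mu$ is concave there, it would increase as one moves into the gap, contrary to Step 2. Hence all $2m$ endpoints are zeros.

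The only possible poles of $F^2$ are now the $m$ points $\xi_j$, with orders at most two. Counting zeros and poles and using $F(0)=1$, we obtain $F=e^{-i\kappa}F_\theta$ in the disc. Both $F$ and $F_\theta$ are real on $E$, and $|\kappa|<\pi/2$, so $\kappa=0$. It follows that $\mu=\mu_\theta$ and $s_j=s_j(\theta)$. Finally, $\Pi_j(\theta)=2(V_\mu(\beta_j)-V_\mu(\alpha_j))=0$ for all $j$. By (i), $(\theta,s)=(\theta^*,s^*)$. $\Box$

\section{Concluding remarks}\label{secC}
\begin{enumerate}
\item The sufficient condition of Theorem \ref{T1}(i) extends to any fixed horizon $T$, with the fit taken over $t=-N,\dots,-T$. The first formula of Lemma \ref{L1} then holds with $z^T-\psi$, and with the coefficients of $z^{N-T+1},\dots,z^{N-1}$ in $Q$ required to vanish. Let $Q_M$ be the polynomial of Lemma \ref{L2} of degree $M=\lfloor N/T\rfloor\ge d$. Then $z^{N-TM}Q_M(z^T)$ is admissible, and its squared norm is $\Gamma_{d,M}$. The other results are proved only for $T=1$.
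\item By Lemma \ref{L1}, $R_N(\psi)$ is also the root mean square error for a stationary process whose spectral measure is $d\omega/2\pi$ on $E$. The comparisons with $R_N^*$ then become comparisons with its best linear predictor.
\item The uniqueness in Theorem \ref{T3} concerns best uniform approximations with one fixed pole in each gap. We have not computed the asymptotic loss factor for $m\ge2$.
\item We have not treated observation noise, or the use of the fitted initial values in the causal filters of \cite{D23}.
\end{enumerate}

\end{document}
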